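# ON THE EFFECT OF DISTANT OBSERVATIONS ON A MAXIMUM PENALIZED LIKELIHOOD DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

Penalizing the likelihood by the squared third derivatives of the log density gives estimates which shrink towards the normal fit. We ask whether they share its sensitivity to outliers. For a fixed smoothing parameter and data in $\mathbf R^d$, $d\le5$, not confined to a hyperplane, the answer depends only on the dimension. If $d\le2$, observations which recede to infinity cease to affect the estimate on bounded sets, and the estimator extends to a weakly continuous functional of all nondegenerate distributions. If $d=3,4,5$, a receding observation always leaves a permanent effect, which is identified. In these dimensions, for nondegenerate distributions with finite fourth moments, weak convergence carries over to the estimates if and only if the second moments converge. The maximum $L^1$ bias under $\varepsilon$-contamination of a normal distribution has exact order $\varepsilon^{1/3}$ for $d=1$ and $1/\log(1/\varepsilon)$ for $d=2$, and does not tend to zero for $d=3,4,5$. The proofs rest on a bound for the roughness of the estimate which does not involve the data.

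*Key words and phrases.* Density estimate, roughness penalty, outliers, qualitative robustness, maximum bias, recurrence.

## 1. Introduction

Silverman (1982), developing the method of Good and Gaskins (1971), proposed that a roughness penalty be placed on the logarithm of the density. His leading example penalizes the third derivative over the whole line. In its rotation invariant form, for observations $X_1,\dots,X_n$ in $\mathbf R^d$, the estimate is the density $e^g$ which maximizes

$$n^{-1}\sum g(X_i)-\tfrac12\lambda\int|\nabla^3g|^2 .$$

The penalty vanishes on the normal family, so heavy smoothing draws the estimate towards the normal fit.

That fit is ruined by one wild observation, whereas a kernel estimate merely acquires a small bump far away. This paper asks which of the two the penalized estimate resembles, for fixed $\lambda$. Since it reproduces the sample mean and covariance exactly, one might expect the first. In fact distant observations are forgotten in one and two dimensions, but never in three, four or five. These are all the dimensions in which finite roughness forces continuity, so that the criterion makes sense.

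The question does not seem to have been considered before. The existence and asymptotic theory of Silverman (1982), Cox and O'Sullivan (1990) and Gu and Qiu (1993) concerns bounded domains, where it cannot arise. The results of Klonias (1982) and Eggermont and LaRiccia (1999) on the line concern a different, first order, penalty. The closest work is on log-concave estimation. Dümbgen, Samworth and Schuhmacher (2011) showed that the log-concave projection requires a first moment and is continuous in Wasserstein distance, and Barber and Samworth (2021) found its sharp local Hölder exponent. For the present estimator with $d\le2$ we obtain weak continuity, the property behind Hampel's (1971) qualitative robustness, with no moment condition.

Sections 2 and 3 are preparatory. Section 4 proves that the roughness of the estimate never exceeds a constant multiple of $1/\lambda$, and Section 5 that the estimate has normal tails when $d\ge3$. The main continuity results follow in Section 6. Section 7 finds the limit of the estimate as one observation recedes, and Section 8 the order of the maximum bias in Huber's (1964) contamination model.

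## 2. Definitions and notation

Throughout, $1\le d\le5$, $s=3-d/2$, and $\lambda>0$ is fixed. Put

$$[g,h]=\sum_{i,j,k}\int \partial_{ijk}g\;\partial_{ijk}h,\qquad J(g)=[g,g],$$

and write $J_D$ when the integral is restricted to $D$. Let $H$ be the space of functions in $H^3_{\rm loc}(\mathbf R^d)$ with $J<\infty$; these are continuous. Let $S$ consist of the $g$ in $H$ with $\int e^g<\infty$. A *quadratic* is a polynomial of degree at most two. The open unit ball is $U$, and $\|h\|=\sup_U|h|$.

Measures $\mu,\nu$ are non-negative with mass at most one. A measure is *nondegenerate* if no hyperplane carries it, and a *sample* is a nondegenerate measure of finite support. Vague convergence means convergence of the integrals of continuous functions of compact support; it allows mass to escape to infinity.

For $\mu$ of finite support we use Silverman's unconstrained criterion

$$A(g;\mu)=\tfrac12\lambda J(g)+\int e^g-\int g\,d\mu ,\tag{2.1}$$

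which is strictly convex on $S$. Its minimizer is written $g_\mu$, and $f_\mu=\exp g_\mu$. For $\mu=n^{-1}\sum\delta_{X_i}$ this is the estimate of Section 1. If only $m$ of the atoms are kept, each still of weight $1/n$, then $f_\mu$ is $m/n$ times the estimate from those $m$ observations with the same value of Silverman's parameter $\alpha=n\lambda/2$.

For any $\mu$, call $g\in S$ a *solution for* $\mu$ if

$$\lambda[g,\phi]=\int\phi\,d\mu-\int\phi\, e^g\quad\text{for all }\phi\in H\text{ of compact support.}\tag{2.2}$$

The letters $C,c$ denote positive constants which may change from line to line. Constants written $C_d$, and all those in Section 3, depend only on $d$.

## 3. Functions of finite roughness: preliminaries

The material of this section is of a classical kind; compare Deny and Lions (1954). By the Poincaré and Sobolev inequalities, for $h\in H$ and a ball $D$ of radius $r$ there is a quadratic $q$, whose Hessian is the average of $\nabla^2h$ over $D$, with

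$$\sup_D|h-q|\le Cr^sJ_D(h)^{1/2}.\tag{3.1}$$

By Rellich's theorem, if $\|h_k\|+J(h_k)$ is bounded, then a subsequence converges locally uniformly, with third derivatives converging weakly in $L^2$.

Let $a(x)=a(|x|)$ be $1+|x|$ if $d=1$ and $\log(e+|x|)$ if $d\ge2$. Fix a smooth non-increasing function $\chi_*$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and for $t\ge2$ put $\chi_t=\chi_*(a/t)$. These cutoffs increase to $1$. For $1\le j\le3$, $\nabla^j\chi_t$ vanishes unless $t\le a\le2t$. It is bounded by $Ct^{-j}$ if $d=1$ and by $Ct^{-1}|x|^{-j}$ if $d\ge2$. In particular $J(\chi_t)\le Ct^{-5}$, so putting $\phi=\chi_t$ in (2.2) shows that $e^g$ and $\mu$ have equal mass.

Given $h\in H$, let $N_k(r)$ be the root mean square of $|\nabla^kh|$ over the sphere $|x|=r$. Then $\int N_3^2r^{d-1}dr$ is a constant multiple of $J(h)$. For $k\le2$ we have $|N_k'|\le N_{k+1}$ and $N_k(1)\le C\{\|h\|+J(h)^{1/2}\}$. The Sobolev inequality on a shell and the Leibniz rule give

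$$\sup_{r\le|x|\le2r}|h|\le C\sup_{[r,2r]}N_0+Cr^sJ(h)^{1/2},\tag{3.2}$$

$$J((1-\chi_t)h)\le CJ_{\{a\ge t\}}(h)+C\sum_{k=0}^2\int|\nabla^{3-k}\chi_t|^2N_k(|x|)^2\,dx .\tag{3.3}$$

When $d\le2$, (3.3) implies

$$J((1-\chi_t)h)\le CJ_{\{a\ge t\}}(h)+Ct^{-1}\max_{k\le2}\ \sup_{t\le a(r)\le2t}r^{2k-4}N_k(r)^2 .\tag{3.4}$$

**LEMMA 3.1.** *If $d\le2$ and $h\in H$, then*

$$|h(x)|\le C(1+|x|)^2\{\|h\|+a(x)^{1/2}J(h)^{1/2}\},\tag{3.5}$$

$$J((1-\chi_t)h)\le C\{J(h)+t^{-1}\|h\|^2\},\tag{3.6}$$

*and $J((1-\chi_t)h)\to0$ as $t\to\infty$.*

**PROOF.** By Cauchy–Schwarz, for $r\ge r_0\ge1$,

$$N_2(r)\le N_2(r_0)+Ca(r)^{1/2}J_{\{|x|>r_0\}}(h)^{1/2}.$$

Taking $r_0=1$ and integrating gives $N_k(r)\le Cr^{2-k}\{\|h\|+a(r)^{1/2}J(h)^{1/2}\}$ for $k\le2$. Taking $r_0$ large gives $N_k(r)=o(r^{2-k}a(r)^{1/2})$. Now apply (3.2) and (3.4). ∎

In higher dimensions the Hessian has a value at infinity.

**LEMMA 3.2.** *If $d\ge3$ and $h\in H$, there is a unique symmetric matrix $B=B(h)$ with*

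$$\|\nabla^2h+B\|_{L^{2d/(d-2)}}\le CJ(h)^{1/2}.\tag{3.7}$$

*It is linear in $h$, is unchanged by translation of $h$, and satisfies*

$$|B|+(1+|x|)^{-3/2}\,|h(x)+\tfrac12x'Bx|\le C\{\|h\|+J(h)^{1/2}\}.\tag{3.8}$$

*Moreover $h=q+u$, where $q$ is a quadratic with Hessian $-B$ and $J((1-\chi_t)u)\to0$. If $h\in S$, then $B$ is non-negative definite and we may take $q(x)=-\frac12(x-c)'B(x-c)$ for some vector $c$.*

**PROOF.** If $\nabla v\in L^p(\mathbf R^d)$ with $1\le p<d$, there is a unique constant $v_\infty$ such that $\|v-v_\infty\|_{L^{pd/(d-p)}}\le C\|\nabla v\|_{L^p}$; see Galdi (2011, Section II.6). Applied to the second derivatives of $h$, this gives (3.7). Restricting (3.7) to $U$ bounds $|B|$.

Let $N_k$ now refer to $u=h+\frac12x'Bx$. Since $\liminf_{r\to\infty}N_2=0$,

$$N_2(r)\le\int_r^\infty N_3\le Cr^{1-d/2}J_{\{|x|>r\}}(h)^{1/2}.$$

Two integrations and (3.2) give (3.8).

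By (3.3), the decomposition will follow if $N_k(r)=o(r^{s-k}\log^{1/2}r)$ for $k\le2$. For $d=3$ this follows by integration. For $d=4$, Hardy's inequality gives $\int_1^\infty N_2^2\,r\,dr<\infty$, so $N_1=o(\log^{1/2}r)$, and we integrate once more. For $d=5$ the quoted inequality gives a vector $b$ with $\nabla u-b\in L^{10}$. After $b'x$ is moved from $u$ to $q$, we have $N_1\le\int_r^\infty N_2=o(r^{-1/2})$ and $N_0=o(r^{1/2})$.

If $h\in S$, (3.8) excludes a negative eigenvalue of $B$. When $d=5$, $u=O(|x|^{1/2})$ by (3.2). A non-zero component of $b$ in the kernel of $B$ would therefore make $h\to\infty$ along a tube. Hence $b=Bc$ for some $c$, and we complete the square, absorbing the constant in $u$. ∎

## 4. A bound for the roughness of the estimate

The following lemma is the key to the paper. Lipschitz majorants of log-concave functions were used by Dümbgen, Samworth and Schuhmacher (2011). Here the majorant is taken in a metric adapted to the local roughness, by means of a critical radius like that of Shen (1995).

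**LEMMA 4.1.** *For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and $d$, such that every $g\in S$ has a majorant $\psi\ge g$ in $H$ with*

$$J(\psi)\le\eta J(g),\qquad|\nabla\psi|\le C_\eta J(g)^{1/(6-d)},\qquad\int e^{(g+\psi)/2}\le C_\eta\int e^g.\tag{4.1}$$

**PROOF.** If $J(g)=0$, then $g$ is a strictly concave quadratic and $\psi\equiv\max g$ will do. Suppose $J(g)>0$, and let $K\ge2$ be chosen later. In this proof $C$ depends only on $d$, and $C_K$ on $d$ and $K$.

*A covering.* Write $D(x,r)$ for the open ball with centre $x$ and radius $r$. Let $\ell(x)$ be the unique $\ell$ with $\ell^{6-d}J_{D(x,\ell)}(g)=K^2$. Inclusion of balls shows that $\ell$ is 1-Lipschitz, and clearly $\ell^{6-d}\ge K^2/J(g)$.

Choose a maximal disjoint family of balls $D(x_j,r_j/3)$ with $r_j=\ell(x_j)/10$. Put $D_j=D(x_j,r_j)$, and let $mD_j$ denote its concentric dilate. By maximality and the Lipschitz property, the $D_j$ cover $\mathbf R^d$. If $4D_j$ meets $4D_k$ then $r_k\le3r_j$, so each $4D_j$ meets at most $N=N(d)$ of the $4D_k$. We claim that

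$$\sum_j r_j^{d-6}\le CK^{-2}J(g).\tag{4.2}$$

Group the radii into dyadic classes and take the classes in increasing order. From each, select a maximal family of balls $10D_i$ disjoint from each other and from those already selected. Every $10D_j$ then meets a selected $10D_i$ with $r_i\le2r_j$, so that $|x_j-x_i|\le30r_j$. For given $i$, each class contains at most $C$ such $j$. Since $d<6$, their total contribution to the sum is at most $Cr_i^{d-6}\le CK^{-2}J_{10D_i}(g)$. Summing over the selected balls proves (4.2).

*The mass in a ball.* By (3.1) there is a quadratic $q_j$ with $|g-q_j|\le CK$ on $10D_j$. Let $\beta_{j1}\le\dots\le\beta_{jd}$ be the eigenvalues of its Hessian, and put

$$V_j=\prod_{i}(r_j^{-2}+|\beta_{ji}|)^{-1/2},\qquad M_j=\sup_{3D_j}g .$$

Call $j$ and $k$ neighbours if $2D_j$ meets $2D_k$. In that case $|q_j-q_k|\le CK$ on a ball of radius $r_j/3$, so $|\beta_{ji}-\beta_{ki}|\le CKr_j^{-2}$. Hence, for some $C_1=C_1(d)\ge1$,

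$$V_k\le(C_1K)^{d/2}V_j.\tag{4.3}$$

We also have

$$e^{M_j}V_j\le C_K\int_{4D_j}e^g,\qquad\int_{D_j}e^{g/2}\le C_Ke^{M_j/2}V_j.\tag{4.4}$$

To see this, use coordinates which diagonalize the Hessian of $q_j$. Let $y\in3D_j$, and let $z$ range over the box $|z_i|<d^{-1/2}(r_j^{-2}+|\beta_{ji}|)^{-1/2}$. Then $y\pm z\in4D_j$ and $q_j(y+z)+q_j(y-z)\ge2q_j(y)-1$. Thus $e^{q_j(y+z)}+e^{q_j(y-z)}\ge e^{q_j(y)}$, and integrating over $z$ gives the first bound.

For the second, the cube with centre $x_j$ and side $2r_j$ lies between $D_j$ and $3D_j$, and $q_j$ is a sum of univariate quadratics. Such a quadratic, with second derivative $\beta$, is within $y$ of any given value on a set of length at most $C(y/|\beta|)^{1/2}$. If $p$ is the quadratic minus its maximum over the side, the integral of $e^{p/2}$ over that side is therefore at most $C\min(r_j,|\beta|^{-1/2})$. Multiplying these bounds completes the proof of (4.4).

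*The majorant.* Let $\rho$ be distance in the connected graph of neighbours, and put

$$L=\log\{2N(C_1K)^{d/2}\},\qquad\psi_k=\sup_j\{M_j-L\rho(j,k)\}.$$

By (4.3) and (4.4),

$$\sum_ke^{\psi_k}V_k\le\sum_je^{M_j}V_j\sum_k(2N)^{-\rho(j,k)}\le2\sum_je^{M_j}V_j\le C_K\int e^g.\tag{4.5}$$

So the $\psi_k$ are finite. They satisfy $\psi_k\ge M_k$, and differ by at most $L$ between neighbours.

Take a smooth partition of unity $\{\zeta_j\}$ subordinate to $\{2D_j\}$, with $|\nabla^i\zeta_j|\le Cr_j^{-i}$ for $i\le3$, and set $\psi=\sum\psi_j\zeta_j$. Then $\psi\ge g$, and on $D_k$ we have $|\psi-\psi_k|\le L$ and $|\nabla^i\psi|\le CLr_k^{-i}$ for $1\le i\le3$. By (4.2), $J(\psi)\le CL^2K^{-2}J(g)$. Since $L=O(\log K)$, we can fix $K$ so that this is at most $\eta J(g)$. The gradient bound follows from the lower bound for $\ell$. Finally, by (4.4),

$$\int e^{(g+\psi)/2}\le\sum_ke^{(\psi_k+L)/2}\int_{D_k}e^{g/2}\le C_K\sum_ke^{\psi_k}V_k,$$

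and (4.5) completes the proof. ∎

**THEOREM 4.1.** *For every sample $\mu$, $A(\cdot\,;\mu)$ has a unique minimizer $g=g_\mu$ in $S$. It is a solution for $\mu$, and*

$$\int p\,e^g\le\int p\,d\mu\quad\text{for every quadratic }p\ge0.\tag{4.6}$$

*If $\psi$ is its majorant from Lemma 4.1 with $\eta=\frac14$, then*

$$\lambda J(g)+\int(\psi-g)\,d\mu\le C_d.\tag{4.7}$$

**REMARKS.** The existence argument is a variant of Silverman's for bounded domains. The point of the theorem is that (4.7) involves neither the number nor the positions of the observations.

**PROOF.** Let $D$ be an open ball containing the support of $\mu$, and let $w$ be the mass of $\mu$. For $g\in S$ take $q$ as in (3.1), and put $m=\sup_Dq$ and $\omega=m-\inf_Dq$. The critical points of a non-constant quadratic lie in a hyperplane, so by compactness $\int(m-q)\,d\mu\ge c\omega$. Also $|\nabla q|\le C\omega$ on $D$, which gives $\int e^g\ge ce^y$ with $y=m-CJ(g)^{1/2}-d\log(1+\omega)$. Therefore, with constants depending on $\mu$,

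$$A(g;\mu)\ge\{\tfrac12\lambda J(g)-CJ(g)^{1/2}\}+\{c\omega-d\log(1+\omega)\}+\{ce^y-wy\}.$$

Along a minimizing sequence $J$, $\omega$ and $y$ are thus bounded, and so is $\|g\|$. By weak lower semicontinuity and Fatou's lemma, a limit point is a minimizer. It is unique by strict convexity.

Differentiating along $g+t\phi$ gives (2.2). Differentiating along $g-tp$ at $t=0+$ gives (4.6), by monotone convergence. Finally, $(g+\psi)/2$ lies in $S$ and has roughness at most $\frac9{16}J(g)$. Comparing it with $g$ gives

$$\tfrac7{32}\lambda J(g)+\tfrac12\int(\psi-g)\,d\mu\le\int e^{(g+\psi)/2}\le C_d .\qquad∎$$

**LEMMA 4.2.** *Let samples $\mu_k$ converge vaguely to $\mu\ne0$, and put $g_k=g_{\mu_k}$.*

(i) *Along a subsequence, $e^{g_k}dx$ converges vaguely to a measure $\nu$ with the same mass as $\mu$, and there is $u\in H$ with $\lambda[u,\phi]=\int\phi\,d(\mu-\nu)$ for all $\phi\in H$ of compact support.*

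(ii) *Suppose that $\mu$ is nondegenerate, or that $d\ge3$ and $B(g_k)$ is bounded. Then every subsequence of $g_k$ has a further subsequence converging locally uniformly to a solution $g$ for $\mu$, and $\lambda J(g)\le C_d$.*

**PROOF.** Write $g_k=q_k+u_k$, with $q_k$ given by (3.1) on $U$. By (4.7), $\|u_k\|+J(u_k)$ is bounded. Passing to the limit in (2.2) along a subsequence gives the equation in (i), and $\phi=\chi_t$ gives equality of the masses.

For (ii) it suffices to bound $\|q_k\|$. If it is unbounded, then along a subsequence for which (i) holds, $\|q_k\|\to\infty$ and $g_k/\|q_k\|$ converges locally uniformly to a quadratic $q\ne0$. Since $\int e^{g_k}\le1$, we have $q\le0$, and $\nu$ is carried by $Z=\{q=0\}$. As $\nu\ne0$, $Z$ is not empty. Hence $q$ has non-zero Hessian, and $Z$ lies in a hyperplane. By (3.7) this is impossible if $B(g_k)$ is bounded.

If $\mu$ is nondegenerate, choose a closed ball $F$ disjoint from $Z$ with $\liminf\mu_k(F)>0$. On $F$, $g_k\to-\infty$ uniformly. But $\nu\neq0$ provides a bounded sequence of points at which $g_k$ is bounded below. The majorants $\psi_k$ in (4.7) are uniformly Lipschitz, and so are bounded below on $F$. Thus $\int(\psi_k-g_k)\,d\mu_k\to\infty$, contradicting (4.7). ∎

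## 5. The tails of the estimate in three or more dimensions

**THEOREM 5.1.** *Suppose $d\ge3$ and $\int|x|^4d\mu<\infty$. If $g$ is a solution for $\mu$ which satisfies* (4.6), *then $B(g)$ is positive definite.*

**REMARKS.** By (3.8), the log of every estimate is therefore asymptotic to a negative definite quadratic form. The proof uses the convergence of $\int_U|\xi|^{-2}d\xi$, which is the criterion of Chung and Fuchs (1951) for transience of a random walk with normal steps.

**PROOF.** Let $\sigma=\mu-e^gdx$. It has mass zero. Applying (4.6) to $(x_i+c)^2$ for all real $c$ shows that its first moments vanish, so $|\hat\sigma(\xi)|\le C\min(|\xi|^2,1)$. Since $0\le\cos y-1+y^2/2\le y^4/24$, (4.6) also gives

$$\operatorname{Re}\hat\sigma(\xi)=\int\{\cos\xi'x-1+\tfrac12(\xi'x)^2\}\,d\sigma-\tfrac12\int(\xi'x)^2d\sigma\le\tfrac1{24}|\xi|^4\int|x|^4d\mu .\tag{5.1}$$

Fix $z$ and put $W(x)=g(x+z)+g(x-z)-2g(x)+z'Bz$, where $B=B(g)$. By (3.7), $W\in L^{2d/(d-2)}$. We claim that

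$$W(x)=-\frac{2}{\lambda(2\pi)^d}\int e^{i\xi'x}(1-\cos\xi'z)\,|\xi|^{-6}\,\hat\sigma(\xi)\,d\xi .$$

The integral converges absolutely, so the right side tends to zero at infinity. Since $\lambda(-\Delta)^3g=\sigma$, the two sides have the same image under $\Delta^3$. Their difference is tempered, hence a polynomial, and their behaviour at infinity forces it to vanish.

By (5.1),

$$W(0)\ge-C\int\min(|\xi|^4,1)\,|\xi|^{-6}d\xi>-\infty,$$

uniformly in $z$. Therefore

$$\infty>\int e^g\ge\int e^{\{g(z)+g(-z)\}/2}dz\ge c\int e^{-z'Bz/2}dz,$$

and $B$ is positive definite. ∎

The next fact is familiar for discretized third order penalties (Eilers and Marx, 1996).

**COROLLARY.** *For every sample $\mu$ and every $d\le5$, $f_\mu$ and $\mu$ have the same moments up to order two.*

**PROOF.** Let $p$ be a quadratic; it is integrable against $f_\mu$ by (4.6). If $d\le2$, put $\phi=\chi_tp$ in (2.2) and use Lemma 3.1. If $d\ge3$, the theorem and (3.8) allow $A(g_\mu+tp;\mu)$ to be differentiated at $t=0$ from both sides. ∎

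**LEMMA 5.1.** *Suppose $d\ge3$, $g_k\to g$ locally uniformly, and $J(g_k)$ is bounded. Then $B(g_k)\to B(g)$. If $B(g)$ is positive definite, then $\int(1+|x|^2)\,|e^{g_k}-e^g|\to0$.*

**PROOF.** By (3.8), $B(g_k)$ is bounded, and any limit point $B$ satisfies $g+\frac12x'Bx=O(|x|^{3/2})$. So $B=B(g)$. In the definite case (3.8) gives $e^{g_k}\le Ce^{-c|x|^2}$ for large $k$, and dominated convergence applies. ∎

## 6. The main continuity results

Let $\mathcal M$ be the class of all nondegenerate measures if $d\le2$, and of those with finite fourth moments if $d\ge3$.

**THEOREM 6.1.** *For each $\mu\in\mathcal M$ there is exactly one solution $g_\mu$, subject when $d\ge3$ to the requirement that $f_\mu=\exp g_\mu$ have the moments of $\mu$ up to order two. It satisfies $\lambda J(g_\mu)\le C_d$, and for a sample it is the penalized likelihood estimate. Suppose that $\mu_k\to\mu$ vaguely, all the measures being in $\mathcal M$.*

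(i) *If $d\le2$, then $g_{\mu_k}\to g_\mu$ locally uniformly.*

(ii) *If $d\ge3$, the following are equivalent:* (a) *$g_{\mu_k}\to g_\mu$ locally uniformly;* (b) *$f_{\mu_k}\to f_\mu$ in $L^1$;* (c) *$\int|x|^2d\mu_k\to\int|x|^2d\mu$.*

**REMARKS.** In (i) any proportion of the observations may recede, in any manner, provided that the remainder is nondegenerate. For probability measures, Scheffé's lemma turns (i) into convergence in $L^1$. Suppose, for example, that $d\le2$ and that $o(n)$ out of $n$ independent observations from a nondegenerate $P$ are altered arbitrarily. Then the estimate still converges almost surely in $L^1$ to $f_P$, which is the true density if $P$ is normal. By (ii), in higher dimensions one observation at distance $n^{1/2}$ is enough to spoil consistency at the normal, for fixed $\lambda$.

**PROOF.** *Uniqueness.* Let $g_1,g_2$ be two such solutions, with $v=g_1-g_2$ and $\sigma=e^{g_1}-e^{g_2}$, so that $v\sigma\ge0$. If $d\le2$, test the difference of the equations with $\chi_tv$. Lemma 3.1 and monotone convergence give

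$$\lambda J(v)+\int v\sigma=0,$$

so $v=0$. If $d\ge3$, write $v=q+u$ as in Lemma 3.2 and test with $\chi_tu$. Since $u=O(|x|^2)$ and $\int q\sigma=0$, the same identity results.

*Existence and convergence.* Suppose first that the $\mu_k$ are samples, and that (c) holds if $d\ge3$. Such a sequence exists for every $\mu\in\mathcal M$. By Lemma 4.2, every subsequence of $g_{\mu_k}$ has a limit point $g$, which is a solution for $\mu$ with $\lambda J(g)\le C_d$.

When $d\ge3$, (c) implies that $\int p\,d\mu_k\to\int p\,d\mu$ for every quadratic $p$. So $g$ satisfies (4.6), by Fatou's lemma. Theorem 5.1, its corollary and Lemma 5.1 now show that $e^g$ has the moments of $\mu$ up to order two. This proves existence and, by uniqueness, convergence of the whole sequence.

For general $\mu_k$, choose samples $\mu_k'$ within $1/k$ of $\mu_k$ in a metric for vague convergence, and in second moment if $d\ge3$. By what has been proved, we can also arrange that $|g_{\mu_k'}-g_{\mu_k}|\le1/k$ on $|x|\le k$. This gives (i), and shows that (c) implies (a). It also shows that Lemma 4.2(ii) holds for vaguely convergent sequences in $\mathcal M$ with limit in $\mathcal M$, whence (b) implies (a). Finally, $B(g_\mu)$ is positive definite by Theorem 5.1, so (a) implies (b) and (c) by Lemma 5.1. ∎

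When the second moments diverge, the estimate is flattened in at least one direction, however concentrated $\mu$ may be.

**THEOREM 6.2.** *Suppose $d\ge3$, $\mu_k\to\mu$ vaguely in $\mathcal M$, and $\int|x|^2d\mu_k\to\infty$. Then every locally uniform limit point $g$ of $g_{\mu_k}$ has $B(g)$ singular. If $\theta$ is a unit vector with $B(g)\theta=0$, the marginal density of $\theta'x$ under $e^g$ is at most $C_d\lambda^{-1/(6-d)}$.*

**PROOF.** If $B(g)$ were positive definite, Lemma 5.1 would bound the second moments along the subsequence. Now put $r=\lambda^{1/(6-d)}$, so that $r^sJ(g)^{1/2}\le C_d$, and apply (3.1) on $D(x,r)$. By (3.7) and Hölder's inequality, the Hessian of $q$ is within $C_dr^{s-2}J(g)^{1/2}$ of $-B(g)$. Hence

$$|g(x+t\theta)+g(x-t\theta)-2g(x)|\le C_d,\qquad 0<t<r,$$

and so $e^{g(x)}\le C_d\{e^{g(x+t\theta)}+e^{g(x-t\theta)}\}$. Integrate over $t$ in $(0,r)$ and over $x$ in a hyperplane orthogonal to $\theta$. ∎

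## 7. The limiting effect of a single observation

**THEOREM 7.1.** *Let $\mu$ be a sample of mass $1-w$, where $w>0$, and let $\theta$ be a unit vector. Let $g_R$ be the estimate of the log density from $\mu_R=\mu+w\delta_{R\theta}$, and let $R\to\infty$.*

(i) *If $d\le2$, then $g_R\to g_\mu$ locally uniformly, and $\exp\{g_R(x+R\theta)\}\,dx\to w\delta_0$ vaguely.*

(ii) *If $d\ge3$, then $g_R\to g^{(1)}$ and $g_R(\cdot+R\theta)\to g^{(2)}$ locally uniformly, where $(g^{(1)},g^{(2)})$ is the unique minimizer over $S\times S$ of*

$$A(h_1;\mu)+A(h_2;w\delta_0)\quad\text{subject to}\quad B(h_1)=B(h_2),\quad B(h_1)\theta=0.\tag{7.1}$$

*In particular $g^{(1)}\ne g_\mu$.*

**REMARKS.** In low dimensions the outlier is forgotten, and its own bump shrinks to a point. In higher dimensions its bump has a limiting shape, which remains coupled to the rest of the estimate through a common Hessian at infinity. The bound of Theorem 6.2 applies to $g^{(1)}$ in the direction $\theta$, however small $w$ is.

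**PROOF.** The translates of $\mu_R$ by $-R\theta$ converge vaguely to $w\delta_0$. In (i) the first assertion is a case of Theorem 6.1. For the second, apply Lemma 4.2(i) to these translates with $\phi=\chi_t|x|^2$. By (3.6), every vague limit $\nu$ has $\int|x|^2d\nu=0$, and its mass is $w$.

For (ii), take any sequence $R\to\infty$. By Lemma 4.2, $g_R\to g^{(1)}$ along a subsequence, and then $B(g_R)\to B(g^{(1)})$ by Lemma 5.1. The second alternative in Lemma 4.2(ii) now applies to the translates. It gives a limit $g^{(2)}$ with $B(g^{(2)})=B(g^{(1)})$. Since $g_R(R\theta)$ is bounded, (3.8) gives $\theta'B(g_R)\theta=O(R^{-1/2})$. As $B(g^{(1)})$ is non-negative definite, $B(g^{(1)})\theta=0$. Thus the constraints hold, and $g^{(1)}\ne g_\mu$ by Theorem 5.1.

Restricting the two non-negative terms of (2.1) to large balls about $0$ and $R\theta$ gives

$$A(g^{(1)};\mu)+A(g^{(2)};w\delta_0)\le\liminf A(g_R;\mu_R).$$

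Problem (7.1) is strictly convex with linear constraints. It therefore suffices to show that, for every admissible pair,

$$\limsup A(g_R;\mu_R)\le A(h_1;\mu)+A(h_2;w\delta_0).\tag{7.2}$$

By Lemma 3.2, write $h_i=q_i+u_i$ with $q_i=-\frac12(x-c_i)'B(x-c_i)\le0$. Let $\gamma=-d\log(1+|x|^2)$, and replace $u_i$ by $\chi_tu_i+(1-\chi_t)\gamma$. As $t\to\infty$ this changes the roughness by $o(1)$, by Lemma 3.2 and (3.3). By convexity it increases $\int e^{h_i}$ by at most $\int(1-\chi_t)e^\gamma=o(1)$. So in proving (7.2) we may assume that $u_i=\gamma$ outside a bounded set.

Choose rotations $O_R\to I$ taking $R\theta+c_2-c_1$ to a multiple of $\theta$, and put $B_R=O_R'BO_R$. Define

$$q_R(x)=-\tfrac12(x-c_1)'B_R(x-c_1),\qquad u_R(x)=\zeta(x)u_1(x)+\{1-\zeta(x)\}u_2(x-R\theta),$$

where $\zeta(x)=\chi_*(3|x|/R)$. Then $q_R\le0$, $q_R\to q_1$, and

$$q_R(x+R\theta)=-\tfrac12(x-c_2)'B_R(x-c_2)\to q_2(x).$$

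On the shell $R/3\le|x|\le2R/3$, the $j$th derivatives of $\gamma(x)-\gamma(x-R\theta)$ are $O(R^{-j})$ for $0\le j\le3$. Hence $J(u_R)\le J(u_1)+J(u_2)+O(R^{d-6})$. By convexity and dominated convergence,

$$\int e^{q_R+u_R}\le\int e^{q_R+u_1}+\int e^{q_R(\cdot+R\theta)+u_2}\to\int e^{h_1}+\int e^{h_2}.$$

The integral of $q_R+u_R$ against $\mu_R$ tends to $\int h_1d\mu+wh_2(0)$. Comparing $g_R$ with $q_R+u_R$ proves (7.2). ∎

## 8. Maximum bias at the normal model

Let $P_0$ be a nonsingular normal distribution with density $f_0=e^{g_0}$. Then $f_{P_0}=f_0$ for every $\lambda$. Define

$$b(\varepsilon)=\sup_Q\int|f_{(1-\varepsilon)P_0+\varepsilon Q}-f_0|,$$

where $Q$ ranges over all probability measures if $d\le2$, and over those with finite fourth moments if $d\ge3$. The symbol $\asymp$ means that the ratio is bounded away from zero and infinity.

**THEOREM 8.1.** *For fixed $\lambda$ and $P_0$, as $\varepsilon\to0$,*

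$$b(\varepsilon)\asymp\varepsilon^{1/3}\quad(d=1),\qquad b(\varepsilon)\asymp1/\log(1/\varepsilon)\quad(d=2).$$

*If $d\ge3$, then $\liminf_{\varepsilon\to0}b(\varepsilon)$ is positive, and tends to $2$ as $\lambda\to\infty$.*

**PROOF.** If $d\ge3$, take $Q=\delta_z$ with $|z|=1/\varepsilon$. Any sequence $\varepsilon\to0$ has a subsequence along which the estimates converge locally uniformly, and hence in $L^1$, to a probability density $e^g$. By Theorem 6.2, $B(g)$ is singular, so $g\ne g_0$. Moreover, for some unit vector $\theta$ and every $T$, the slab $|\theta'x|\le T$ has mass at most $C_dT\lambda^{-1/(6-d)}$ under $e^g$. Under $P_0$ it has mass at least $P_0(|x|\le T)$. Both assertions follow.

Now let $d\le2$, and let $\kappa$ be the claimed order of $b(\varepsilon)$. Constants may depend on $\lambda$ and $P_0$ but not on $Q$ or $\varepsilon$, and $\varepsilon$ is taken sufficiently small. Let $g$ be the solution for $(1-\varepsilon)P_0+\varepsilon Q$, and put $f=e^g$, $v=g-g_0$ and $\sigma=f-f_0$. For $\phi\in H$ of compact support,

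$$\lambda[v,\phi]+\int\phi\sigma=\varepsilon\int\phi\,d(Q-P_0).\tag{8.1}$$

By Theorem 6.1, $J(v)\le C$, and $\|v\|\to0$ uniformly in $Q$. We shall use cutoffs $\chi=\chi_t$ with $t=c_0/\kappa$ and $0<c_0\le\frac16$. On their support,

$$\varepsilon(1+|x|)^2\le\varepsilon^{1/3}\le\kappa.\tag{8.2}$$

*Step 1: $J(v)\le C\kappa$.* Take $c_0=\frac16$. Putting $\phi=\chi$ in (8.1) gives

$$\int(1-\chi)f\le\int(1-\chi)f_0+\varepsilon+CJ(\chi)^{1/2}\le C\kappa^2.\tag{8.3}$$

Let $\psi$ be the majorant of $g$ from Lemma 4.1, with $\eta$ to be chosen. Since $\|g\|$ is bounded, (4.1) gives $\|\psi\|\le C_\eta$. Put $\phi_1=(1-\chi)(\psi-g)\ge0$ and $\phi_2=(1-\chi)(\psi-g_0)$. Then $v=\chi v-\phi_1+\phi_2$, and so

$$\lambda J(v)=\lambda[v,\chi v]-\lambda[g,\phi_1]+\lambda[v,\phi_2].$$

By (8.1), (8.2) and (3.5), the first term is at most

$$2\varepsilon\sup|\chi v|\le C\kappa+C\kappa^{1/2}J(v)^{1/2}.$$

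For the second, test (2.2) with $\chi_T\phi_1$, discard the non-negative integral against the data, and let $T\to\infty$. Using $y^2\le8e^{y/2}$ for $y\ge0$, together with (4.1) and (8.3), we get

$$-\lambda[g,\phi_1]\le\int\phi_1f\le\Big\{\int(1-\chi)f\Big\}^{1/2}\Big\{\int(\psi-g)^2f\Big\}^{1/2}\le C_\eta\kappa .$$

For the third, (3.6) gives $J(\phi_2)\le C\eta J(v)+C_\eta\kappa$. Fixing $\eta$ so that $C\eta\le\frac14$, we obtain $\frac12\lambda J(v)\le C\kappa+C\kappa^{1/2}J(v)^{1/2}$, as required.

*Step 2: the upper bound.* By Step 1 and (3.5), $|v|\le C(1+|x|)^2(\|v\|+c_0^{1/2})$ on the support of $\chi$. From now on fix $c_0$ so small that $f\le Ce^{-c|x|^2}$ there. Put

$$E^2=\int\chi v\sigma,\qquad M=\int\chi(1+|x|)^8|\sigma|.$$

Since $\sigma^2\le(f+f_0)v\sigma$, Cauchy–Schwarz gives $M\le CE$. Also $\int_Uv^2\le CE^2$. For any quadratic $p$, (8.1), (8.2), (3.6) and Step 1 give

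$$\Big|\int p\chi\sigma\Big|\le\lambda J(v)^{1/2}J(\chi p)^{1/2}+2\varepsilon\sup|\chi p|\le C\kappa\|p\|.$$

There is therefore a quadratic $p^*$, with $\|p^*\|\le C\min(\kappa,M)$, such that $\sigma_0=\chi\sigma-p^*1_U$ is orthogonal to all quadratics.

Let $G$ be the fundamental solution of $(-\Delta)^3$, a multiple of $|x|^5$ if $d=1$ and of $|x|^4\log|x|$ if $d=2$. Put $\phi=G*\sigma_0$. Then

$$|\nabla^k\phi|\le CM(1+|x|)^{2-k}\quad(k\le2),\qquad|\nabla^3\phi|\le CM(1+|x|)^{-2}.\tag{8.4}$$

For $|x|\le2$ this is immediate. For $|x|>2$, subtract from $y\mapsto\nabla^kG(x-y)$ its Taylor quadratic at $y=0$. If $|y|\le|x|/2$, the remainder is at most $C|y|^3|x|^{2-k}$ for $k\le2$ and $C|y|^3|x|^{-2}$ for $k=3$. If $|y|>|x|/2$, it is at most $C|y|^5\le C|y|^8|x|^{-3}$. Integration against $|\sigma_0|$ gives (8.4).

Thus $\phi\in H$, and $J((1-\chi)\phi)\le C\kappa M^2$ by (3.4). The identity $[\phi,h]=\int h\sigma_0$ holds for $h$ of compact support, and so for all $h\in H$ by Lemma 3.1. Using (8.1), (8.2) and Step 1,

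$$\lambda\int v\sigma_0=\lambda[v,\chi\phi]+O(\kappa M)=-\int\phi\chi\sigma+O(\kappa M)=-J(\phi)+O(\kappa M).$$

The left side is $\lambda E^2+O(\kappa E)$. Hence $E^2\le C\kappa E$, and

$$M\le C\kappa.\tag{8.5}$$

Since $\int\sigma=0$, it follows that $\int|\sigma|\le2M+2\int(1-\chi)f_0\le C\kappa$.

*Step 3: the lower bound.* Take $Q=\delta_z$ with $\varepsilon|z|^2=\delta\kappa$, where $\delta\in(0,1)$ is to be chosen. For small $\varepsilon$ we have $|z|\ge1$ and $a(z)\le2/\kappa$. Testing (8.1) with $\chi_tv$ and letting $t\to\infty$ gives

$$\lambda J(v)+\int v\sigma=\varepsilon\Big\{v(z)-\int vf_0\Big\}.$$

Put $Y=\|v\|+J(v)^{1/2}$. The left side is at least $cY^2$, by the Sobolev inequality on $U$. The right side is at most $C\delta\kappa^{1/2}Y$, by (3.5). So $Y\le C\delta\kappa^{1/2}$, with $C$ independent of $\delta$.

Let $\tilde\chi=\chi_{T/\kappa}$ with $T\ge2$, so that $\tilde\chi(z)=1$. By (8.1) and (3.6),

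$$\int\tilde\chi|x|^2\sigma\ge\delta\kappa-C\varepsilon-C\delta\kappa T^{-1/2}.$$

Fix $T$, independently of $\delta$, so that this is at least $\delta\kappa/2$ for small $\varepsilon$. On the support of $\tilde\chi$, (3.5) gives $|v|\le C\delta T^{1/2}(1+|x|)^2$. Fix $\delta$ so small that $f\le Ce^{-c|x|^2}$ there. Replacing $\tilde\chi$ by $\chi$ then changes the last integral by $o(\kappa)$. By Cauchy–Schwarz and (8.5),

$$(\delta\kappa/3)^2\le\Big(\int\chi|x|^2|\sigma|\Big)^2\le M\int|\sigma|\le C\kappa\int|\sigma|.$$

Thus $b(\varepsilon)\ge c\kappa$. ∎

## 9. Discussion

The change between two and three dimensions has a simple interpretation. The penalty is the Dirichlet energy of the Hessian of the log density. To alter that Hessian by a fixed amount between radius $1$ and radius $R$ costs energy of order $1/R$ on the line, $1/\log R$ in the plane, and a constant in higher dimensions. These are also the orders of the probability that a simple random walk reaches distance $R$ before returning to its start. Balancing this cost against the log likelihood $\varepsilon R^2$ at stake gives the three orders in Theorem 8.1.

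For data analysis, the protection which holds in the plane is weak, since the bias falls only logarithmically with the amount of contamination. Theorem 7.1(i) also qualifies Silverman's suggestion that the method may adapt automatically to the tails: in one or two dimensions, a sufficiently isolated observation receives almost no smoothing.

Apart from the explicit dependence on $\lambda$ in (4.7), Theorem 6.2 and the last part of Theorem 8.1, the results concern a fixed amount of smoothing. They do not show that outliers destroy consistency when $\lambda\to0$ with the sample size, and they do not cover a data-based choice of $\lambda$. Penalties of higher order also remain open, because the bounds (4.4) use the fact that the local polynomials are quadratic.
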